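# Order-Sharp Lower Bounds for the Watson–Leadbetter Problem with Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Trosset derived optimality conditions for the nonnegative kernel that minimizes mean integrated squared error for a given density on the line. We bound the optimal value of this infinite program from below, for every square-integrable density. The bound is a discrete program whose only data are the sample size $n$ and the spectral energy in each octave. For every energy sequence, one density with comparable energies attains the bound, up to a constant, at all large $n$. To within a factor of order $\log n\log\log n$, which cannot be reduced in general, the bound is obtained by sorting the sequence that determines the order of the Epanechnikov kernel's error. For each density in $H^1$, the optimal kernel gains only a bounded factor over the Epanechnikov kernel at infinitely many sample sizes. For each $0<s<1$, there is a density in $H^s$ for which it gains a power of $n$ at every large sample size.

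**Key words:** infinite programming, kernel density estimation, nonnegativity constraints, decreasing rearrangement, Riesz products.

## 1 Introduction

In 1963, Watson and Leadbetter [12] found the kernel that minimizes the mean integrated squared error

$$f_n(x)=E\int_{-\infty}^{\infty}\Big[\frac1n\sum_{i=1}^n x(\alpha-X_i)-\delta(\alpha)\Big]^2d\alpha ,$$

where $X_1,\dots,X_n$ are independent with density $\delta$. Their kernel usually takes negative values. Thirty years later, Tapia and Trosset [9] extended Lagrange multiplier theory far enough to treat the constrained problem

$$\text{(WL)}\qquad \underset{x\in H^1(I)}{\text{minimize}}\ f_n(x)\quad\text{subject to}\quad x\ge0,\quad \int_I x=1 .$$

Here $I$ is a compact interval, $x$ is extended by zero, and $\delta\in H^1(\mathbb R)$. Their conditions describe the minimizer but do not say how small its error can be. That is the question we study. We assume that $0$ is interior to $I$, allow any density $\delta\in L^2(\mathbb R)$, and write $v_n=v_n(\delta)$ for the infimum in (WL).

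The natural benchmark comes from the older theory in which one fixed kernel is rescaled. Rosenblatt [8] found the rate $n^{-4/5}$ for smooth densities, and Epanechnikov [3] showed that the parabolic kernel gives the best constant. Let $e_n$ be the infimum of $f_n$ over the kernels $\frac3{4h}(1-\alpha^2/h^2)_+$, $h>0$. Then $e_n/v_n$ measures what is gained by solving (WL).

To describe the answer, let $\varphi(t)=\int\delta(\alpha)e^{-2\pi it\alpha}d\alpha$. Define the *octave energies* $w_j$ and the *profile* $G_i$ by

$$w_0=\int_{|t|\le1}|\varphi|^2,\qquad w_j=\int_{2^{j-1}<|t|\le2^j}|\varphi|^2\quad(j\ge1),\qquad G_i=\sum_{j=0}^i16^{j-i}w_j .$$

Let $G_1^*\ge G_2^*\ge\cdots$ be the decreasing rearrangement of $G_1,G_2,\dots$, and put

$$S_n=\min_{k\ge0}\Big\{\frac{2^k}n+\sum_{i>k}G_i\Big\},\qquad S_n^*=\min_{k\ge0}\Big\{\frac{2^k}n+\sum_{i>k}G_i^*\Big\}.$$

The error $e_n$ has the order of $S_n$. Our main theorem determines the least order of $v_n$ among densities whose profile is comparable to a given one. This order lies between $S_n^*/(\log n\log\log n)$ and $S_n^*$.

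A heuristic digression may explain the rearrangement. Regard the kernel as the law of a random number written in binary. A wave of frequency $2^j$ survives convolution if the digits just after place $j$ agree, whatever the earlier digits may be. Forcing a digit to repeat its predecessor doubles the variance. Leaving digit $i$ free costs about $G_i$ in squared bias. A rescaled kernel forces the first $k$ digits, whereas a general kernel can force the $k$ most expensive ones. It can also permit a single change at a random place in a long forced block, which is the source of the logarithms. We will prove that no kernel does better in order than such digit constructions, wherever the frequencies lie within their octaves.

Several earlier works bear on this question. Van Eeden [11] found the error of rescaled kernels for densities with jumps or kinks, and Hjort and Ushakov [5] give finite-sample upper bounds. Devroye [2] obtained lower bounds in $L^1$ that allow the kernel to depend on $n$. Cline [1] showed that the unconstrained optimum is asymptotically more efficient than every fixed shape when $\varphi$ behaves like a Fourier series times a regularly varying function. Trosset [10], which we know only through its description in [9], analyzes the optimality conditions of (WL). We know of no earlier order-sharp bound for (WL) that is free of regularity assumptions on the spectrum.

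Three of our tools are classical. The counting in Lemma 2.3 adapts the argument of Erdős [4] and Kahane [6] for Bernoulli convolutions. We combine it with the typical-set argument of information theory. The extremal densities are built from Riesz products [7].

Section 2 proves the lower bound and constructs the extremal densities. Section 3 evaluates the bound and examines the hypothesis $\delta\in H^1$. Section 4 shows that neither the Sobolev exponent nor the logarithmic factor in Section 3 can be improved.

## 2 Main Theorem

By a *kernel* we mean a probability density in $L^2(\mathbb R)$, and $\|\cdot\|$ is the norm of that space. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on $I$ and on the densities or energy sequences under discussion, but not on $n$, an index or a kernel. Statements involving $n$ are made for all sufficiently large $n$ unless we say otherwise.

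An *energy sequence* is a summable sequence $w_0>0$, $w_1,w_2,\ldots\ge0$. We define $G$, $S_n$ and $S_n^*$ for such a sequence as above. The standard decomposition of the error is

$$f_n(x)=B(x)+\frac{\|x\|^2-\|x*\delta\|^2}{n},\qquad B(x)=\|x*\delta-\delta\|^2=\int|1-\hat x|^2|\varphi|^2 .$$

**Definition 2.1** *Let $Y$ have the kernel $x$ as its density. Put*

$$p_0=64\,E\min(1,64Y^2),\qquad p_j=64\min_{2^{j-1}\le t\le2^j}E\sin^2(\pi tY)\quad(j\ge1).$$

*We say that $x$ is concentrated if $p_0\le1$.*

Since $|\sin u|\le\min(1,|u|)$ and $|\sin2u|\le2|\sin u|$, we have

$$0<p_j\le64,\qquad p_1\le p_0,\qquad p_{j+1}\le4p_j. \tag{1}$$

**Lemma 2.1** *Let $w$ be the octave energies of a density $\delta\in L^2$. For every kernel $x$,*

$$Q(x):=\sum_{j\ge0}w_jp_j^2\lesssim B(x).$$

**Proof:** We have $|1-\hat x(t)|\ge2E\sin^2(\pi tY)$, which is at least $p_j/32$ on the $j$th octave. This handles the terms with $j\ge1$. Choose $c>0$ with $|\varphi|^2\ge1/2$ on $[0,c]$. Since $\int_0^c\sin^2(\pi t\alpha)\,dt\gtrsim\min(1,\alpha^2)$, the Cauchy–Schwarz inequality gives $B(x)\gtrsim(\int_0^c|1-\hat x|)^2\gtrsim p_0^2$. □

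We next remove the restrictions on support and smoothness.

**Lemma 2.2** *For a density $\delta\in L^2$, let $V_n$ be the infimum of $B(x)+\|x\|^2/n$ over all kernels. For large $n$, this infimum may be restricted to concentrated kernels with $\|x\|^2\le n$. Moreover, $v_n\asymp V_n$ and $e_n\asymp S_n$.*

**Proof:** The Epanechnikov kernels with $h=n^{-1/2}$ show that $v_n$, $V_n$ and $e_n$ tend to zero. Hence only kernels with small $B(x)$ and $\|x\|^2\le n$ matter.

By Lemma 2.1, $p_0\lesssim B(x)^{1/2}$, so these kernels are concentrated. At least half of their mass lies in $|\alpha|\le\sqrt{p_0}/8$. Thus $\|x\|^2\ge2\|\delta\|^2\ge2\|x*\delta\|^2$ when $B(x)$ is small enough, and then

$$f_n(x)\asymp B(x)+\|x\|^2/n .$$

In particular, $v_n\gtrsim V_n$.

Conversely, the mass $m$ of such a kernel outside $I$ satisfies $m\lesssim p_0\lesssim B(x)^{1/2}$. Restricting to $I$ and renormalizing changes $x$ by $2m$ in $L^1$. This increases $B(x)^{1/2}$ by at most $2m\|\delta\|$ and multiplies $\|x\|$ by at most $(1-m)^{-1}$. Smooth kernels supported in $I$ are $L^2$-dense among kernels supported in $I$, and $f_n$ is continuous on $L^2$. Hence $v_n\lesssim V_n$.

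Finally, the Epanechnikov kernel has $1-\hat x(t)\asymp\min(1,h^2t^2)$. For $2^{-k-1}<h\le2^{-k}$ and $k\ge0$, it therefore has $\|x\|^2\asymp2^k$ and

$$B(x)\asymp\sum_jw_j\min(1,16^{j-k})\asymp\sum_{i>k}G_i .\qquad\square$$

The next lemma says that many small values of $p_i$ force a large variance. Write $\eta(p)=p\log(1/p)$, with $\eta(0)=0$. This function is subadditive, and on $[0,1/3]$ it is increasing and at least $p$. Fix

$$\Lambda=160,\qquad\varepsilon=\Lambda^{-2}.$$

**Lemma 2.3** *Let $x$ be concentrated and let $U$ be a finite set of positive integers.*

*(a) If $d=\lfloor4\sum_{i\in U}p_i\rfloor$, then $\|x\|^2\ge2^{|U|}(2|U|+1)^{-d}$.*

*(b) If $p_i\le1/3$ on $U$, and $Z\subset U$ satisfies $\sum_{i\in Z}p_i\le1/8$, then*

$$\log\|x\|^2\ge|U|\log2-10\sum_{i\in U\setminus Z}\eta(p_i).$$

*(c) At most $2\log_2\|x\|^2$ indices $i\ge1$ satisfy $p_i<\varepsilon$.*

**Proof:** For $i\ge1$, let $t_i$ attain the minimum that defines $p_i$, and put $t_0=1/2$. An *$i$-cell* is an interval $\{\alpha:|t_i\alpha-m|\le1/16\}$ with $m$ an integer. Thus $J=[-1/8,1/8]$ is a $0$-cell. Call $i\ge1$ a *defect* of $\alpha$ if $\alpha$ lies in no $i$-cell. Since $\sin(\pi/16)\ge1/8$, the index $i$ is a defect of $Y$ with probability at most $p_i$. Also, $P(Y\notin J)\le1/64$.

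Let $l\ge1$. The integers that label the $(i+l)$-cells meeting a given $i$-cell lie in an interval of length

$$\frac{t_{i+l}}{8t_i}+\frac18\le2^{l-2}+\frac18 .$$

There are at most $2^{l-1}$ such integers, including when $l=1$. By induction, the points of $J$ with no defect among $i_1<\dots<i_k$ are covered by at most $2^{i_k-k}$ cells of length at most $2^{-i_k-2}$. They therefore have measure at most $2^{-k-2}$.

Now let $\mathcal D$ be a family of subsets of $U$ that contains the set of defects of $Y$ in $U$ with probability at least $3/4$. The points of $J$ whose defect set in $U$ belongs to $\mathcal D$ carry at least half of the mass of $x$. Their measure is at most $\sum_{A\in\mathcal D}2^{|A|-|U|-2}$. By the Cauchy–Schwarz inequality,

$$\|x\|^2\ge2^{|U|}\Big/\sum_{A\in\mathcal D}2^{|A|}. \tag{2}$$

For (a), Markov's inequality lets us take all sets of size at most $d$. The sum in (2) then counts signed subsets of size at most $d$, so it is at most $(2|U|+1)^d$.

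For (b), put $\sigma=\sum_{U\setminus Z}\eta(p_i)$ and take the sets $A\subset U\setminus Z$ with $\sum_{i\in A}\log(1/p_i)\le8\sigma$. Each of these two requirements fails with probability at most $1/8$. Furthermore,

$$\sum_{A\in\mathcal D}2^{|A|}\le e^{8\sigma}\prod_{i\in U\setminus Z}(1+2p_i)\le e^{10\sigma}.$$

For (c), apply (b) with $Z=\emptyset$ to finite sets of such indices, noting that $10\eta(\varepsilon)<\frac12\log2$. □

We can now introduce the discrete program. The random set below records the places at which a binary digit differs from its predecessor.

**Definition 2.2** *A switching law consists of a finite set $U$ and a random set $D$ of positive integers. The events $\{i\in D\}$, $i\notin U$, are required to have probability $1/2$, to be mutually independent, and to be jointly independent of $D\cap U$. Put*

$$q_i=P(i\in D),\qquad r_j=\sum_{i\ge j}4^{j-i}q_i,\qquad T=2^{|U|}\max_{A\subset U}P(D\cap U=A).$$

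*For an energy sequence $w$, define*

$$\Phi_n(w)=\inf\Big\{r_1^2+\sum_{j\ge1}w_jr_j^2+\frac Tn\Big\},$$

*where the infimum is over all switching laws.*

The key step replaces a kernel by a switching law that is comparably good in every octave at once. No density $\delta$ is involved.

**Proposition 2.1** *For every concentrated kernel $x$ there is a switching law with $T\le\|x\|^2$ and $r_j\le2\Lambda^2p_j$ for all $j\ge1$.*

**Proof:** Let $U=\{i\ge1:p_i<\varepsilon\}$, which is finite by Lemma 2.3(c). For $i\in U$, put

$$d_i=p_i-p_{i+1}/4\in[0,\varepsilon),\qquad u_i=\Lambda d_i .$$

List $U$ in nonincreasing order of $u_i$. Cut the list into consecutive groups $\Gamma_1,\dots,\Gamma_m$, closing a group as soon as its total weight reaches $1$. Each group has weight less than $2$, and the remainder has weight less than $1$. Independently in each group, choose one index with probability proportional to $u_i$. Let $D\cap U$ be the set of chosen indices. Then $q_i\le u_i$ on $U$.

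For $j\ge1$, let $j^+$ be the least index $\ge j$ outside $U$. Telescoping gives

$$p_j=\sum_{j\le i<j^+}4^{j-i}d_i+4^{j-j^+}p_{j^+}. \tag{3}$$

Since $p_{j^+}\ge\varepsilon$,

$$r_j\le\Lambda\sum_{j\le i<j^+}4^{j-i}d_i+\tfrac43\,4^{j-j^+}\le2\Lambda^2p_j .$$

It remains to bound $T$. Let $W=\Gamma_1\cup\dots\cup\Gamma_{m-1}$, with $W=\emptyset$ if $m\le1$. Then $\sum_{U\setminus W}d_i\le3/\Lambda$. Let $\mu_l$ be the largest weight in $\Gamma_l$, so that $T\le2^{|U|}\prod_l\mu_l$. For $l\ge2$, every weight in $\Gamma_{l-1}$ is at least $\mu_l$, whence

$$\sum_{i\in\Gamma_{l-1}}\eta(u_i)\le2\log(1/\mu_l).$$

Also, $\eta(u_i)\ge\frac\Lambda2\eta(d_i)$ because $d_i\le\Lambda^{-2}$. As $\Lambda/4=40$, we obtain

$$\log T\le|U|\log2-40\sum_{i\in W}\eta(d_i). \tag{4}$$

We now bound $\|x\|^2$ from below. Let $R=\{j^+:j\in U\}$. This set is disjoint from $U$, and $p_i<4\varepsilon$ on it by (1). For $j\in U\cup R$, let $z_j$ be the part of the sum in (3) contributed by $i\in U\setminus W$. Then $\sum z_j\le4/\Lambda$. Consequently, the set $Z=\{j\in U\cup R:z_j>p_j/2\}$ satisfies $\sum_Zp_j\le8/\Lambda\le1/8$.

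Outside $Z$ we have $\eta(p_j)\le2\eta(p_j-z_j)$. Expand $p_j-z_j$ by (3) and use the subadditivity of $\eta$, together with

$$\sum_{l\ge0}\eta(4^{-l}p)=\tfrac43\eta(p)+\tfrac49p\log4\le2\eta(p)\qquad(0\le p\le1/3).$$

The result is

$$\sum_{j\in(U\cup R)\setminus Z}\eta(p_j)\le4\sum_{i\in W}\eta(d_i)+4|R|\,\eta(4\varepsilon).$$

Lemma 2.3(b), applied to $U\cup R$, now gives

$$\log\|x\|^2\ge|U|\log2-40\sum_{i\in W}\eta(d_i)+|R|\big(\log2-40\eta(4\varepsilon)\big).$$

The last term is nonnegative, so (4) yields $T\le\|x\|^2$. □

We next construct a density for which every switching law can be realized by a kernel.

**Proposition 2.2** *For every energy sequence $w$ there is a density $\delta_w\in L^2$ whose octave energies are $\asymp w_j$ and which satisfies $v_n(\delta_w)\lesssim\Phi_n(w)$.*

**Proof:** For $j\ge1$, put $a_j=(w_j/\sum_{l\ge0}w_l)^{1/2}$ and $\lambda_j=3\cdot2^{j-2}$. Let $P_0$ and $P_1$ be the products

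$$\prod_j(1+a_j\cos2\pi\lambda_j\alpha)$$

over even and odd $j\ge1$, respectively. In either product, the frequency $\sum\xi_j\lambda_j$ has coefficient $\prod(a_j/2)^{|\xi_j|}$. Here $\xi_j\in\{-1,0,1\}$, with finitely many nonzero. These frequencies are distinct multiples of $3/2$, because successive $\lambda_j$ in a product have ratio $4$. Since $\sum a_j^2\le1$, the partial products converge in $L^2$ over a period. The limits are nonnegative, and their squared coefficients sum to at most $e^{1/2}$.

Let $g$ be the Fejér density with $\hat g(t)=(1-2|t|)_+$, and set

$$\delta_w=g\,(P_0+P_1)/2 .$$

Since $g(\alpha)\lesssim(1+\alpha^2)^{-1}$, the partial products multiplied by $g$ converge in $L^1$ and $L^2$. Each has integral $1$, so $\delta_w$ is a density.

The $\lambda_l$ preceding $\lambda_j$ in its product sum to at most $2^{j-2}-\frac12$. Hence a frequency whose largest nonzero index is $j$ has absolute value in $[2^{j-1}+\frac12,\,2^j-\frac12]$. The translates of $\hat g$ have disjoint supports. The zeroth energy of $\delta_w$ is therefore $\|g\|^2$, and for $j\ge1$ the $j$th is

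$$\frac{\|g\|^2a_j^2}8\prod_{1\le l<j,\ l\equiv j\ (\mathrm{mod}\ 2)}(1+a_l^2/2)\asymp w_j .$$

Now fix a switching law. Let $\beta_0$ be a fair bit independent of $D$. For $i\ge1$, let $\beta_i=1-\beta_{i-1}$ if $i\in D$, and $\beta_i=\beta_{i-1}$ otherwise. Put

$$\theta_j=\sum_{i\ge j}(\beta_i-\beta_{j-1})2^{j-1-i}\quad(j\ge1),\qquad Y=\tfrac23\theta_1 .$$

Then $Y$ is symmetric and $\lambda_jY=2^{j-1}\theta_1\equiv\theta_j\pmod1$. If $i$ is the first element of $D$ that is at least $j$, then $|\theta_j|\le2^{j-i}$. Hence $E\theta_j^2\le r_j$.

Choose $m$ beyond all elements of $U$. Each string $(\beta_0,\dots,\beta_m)$ has probability at most $2^{-m-1}T$. Given the string, $\theta_1$ is uniform on an interval of length $2^{-m}$, and these intervals do not overlap. Thus $Y$ has a density $y\le T$, and $\|y\|^2\le T$.

To bound the bias, write $\|\cdot\|_*$ for the $L^2$ norm on the probability space of the bits. If $t=\tau+\sum\xi_j\lambda_j$ with $|\tau|\le1/2$, then

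$$0\le1-\hat y(t)=2E\sin^2(\pi tY)\le4\pi^2\Big(r_1+\Big\|\sum\xi_j\theta_j\Big\|_*^2\Big).$$

Normalize the squared coefficients of either product to form a probability distribution. Under it, the $\xi_j$ are independent and symmetric, with $E\xi_j^2=E\xi_j^4\le a_j^2$. Expanding the fourth moment and applying the Cauchy–Schwarz inequality gives

$$E_\xi\Big\|\sum\xi_j\theta_j\Big\|_*^4\le\sum a_j^2r_j^2+3\Big(\sum a_j^2r_j\Big)^2\le4\sum a_j^2r_j^2 .$$

This holds first for finite sums and then in general by Fatou's lemma. Integrating over the disjoint translates of $\hat g$, and averaging the two products, we find

$$\|y*\delta_w-\delta_w\|^2\lesssim r_1^2+\sum_{j\ge1}w_jr_j^2 .$$

Lemma 2.2 completes the proof. □

The two propositions combine to give our main result.

**Theorem 2.1** *Let $w$ be an energy sequence with profile $G$. Every density $\delta\in L^2$ whose profile $G'$ satisfies $G_i'\gtrsim G_i$ obeys*

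$$v_n(\delta)\gtrsim\Phi_n(w).$$

*The density $\delta_w$ has profile $\asymp G$ and satisfies $v_n(\delta_w)\asymp\Phi_n(w)$.*

**Proof:** Let $w'$ be the octave energies of $\delta$, and let $x$ be concentrated. Summation by parts gives

$$\sum_{j\ge0}w_jp_j^2=\sum_{i\ge0}G_i\big(p_i^2-p_{i+1}^2/16\big),$$

and the terms on the right are nonnegative by (1). The same identity holds for $w'$ and $G'$. Therefore $\sum w_jp_j^2\lesssim\sum w_j'p_j^2\lesssim B(x)$ by Lemma 2.1. Since $p_1\le p_0$ and $w_0>0$, the switching law of Proposition 2.1 satisfies

$$r_1^2+\sum_{j\ge1}w_jr_j^2+\frac Tn\lesssim B(x)+\frac{\|x\|^2}n .$$

Lemma 2.2 gives the first assertion. The second follows from the first and Proposition 2.2. □

**Remark:** No lower bound that depends only on the order of the profile can exceed $\Phi_n(w)$ in order, even along a subsequence. The theorem does not assert that every density with that profile attains the bound.

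## 3 Discussion of the Bound and of the Smoothness Hypothesis

We first compare the bound with the explicit quantity $S_n^*$. Note that $\sum_{i>k}G_i^*$ is the least sum that remains when $k$ terms are deleted from $G_1,G_2,\dots$. Comparable profiles therefore have comparable $S_n^*$, as well as comparable $S_n$.

For any set $A$ of positive integers,

$$\Big(\sum_{i\in A,\,i\ge j}4^{j-i}\Big)^2\le2\sum_{i\in A,\,i\ge j}16^{j-i},$$

because the sum on the left is at most $4/3$ times its first term. Consequently, for every switching law and every $c\ge0$,

$$q\le1_A+c\,1_{A'}\quad\text{implies}\quad r_1^2+\sum_{j\ge1}w_jr_j^2\lesssim\sum_{i\in A}G_i+c^2\sum_{i\in A'}G_i , \tag{5}$$

with a constant that depends only on $w_0$.

**Theorem 3.1** *Every density $\delta\in L^2$ satisfies*

$$v_n(\delta)\gtrsim\frac{S_n^*}{\log n\,\log\log n}.$$

*For every energy sequence $w$,*

$$\frac{S_n^*}{\log n\,\log\log n}\lesssim\Phi_n(w)\lesssim S_n^* .$$

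**Proof:** Let $U_l$ index the $l$ largest of $G_1,G_2,\dots$. The switching law with $U=U_k$ and $D\cap U=\emptyset$ has $T=2^k$. By (5), $\Phi_n(w)\lesssim S_n^*$. The lower bound for $\Phi_n(w)$ follows by applying the first assertion to $\delta_w$, so only that assertion remains.

Let $x$ be concentrated with $\|x\|^2\le n$, and write $Q=Q(x)$. If $p_i\ge u>0$ and $j\le i$, then (1) gives $16^{j-i}\le p_j^2/u^2$. Summing a geometric series for each $j$, we obtain

$$\sum_{i:\,p_i\ge u}G_i\le2Q/u^2 . \tag{6}$$

It follows that

$$\sum_{i\in U_l}p_i\le\int_0^\infty\min\Big(l,\frac{2Q}{u^2G_l^*}\Big)du\le3\sqrt{lQ/G_l^*}. \tag{7}$$

Let $k\ge2$ be the least integer with $2^k>\|x\|^2$. Lemma 2.3(a) with $U=\emptyset$ gives $\|x\|^2\ge1$, so $2^k\le4\|x\|^2$. Put $L=\log_2(4k+1)$.

For $1\le m\le k$, apply Lemma 2.3(a) to $U_{k+m}$. Its integer $d$ must satisfy $dL>m$, so $d\ge\max(1,m/L)$. By (7),

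$$G_{k+m}^*\le288\,kQ\min(1,L^2/m^2).$$

Summation over $m$ yields $\sum_{k<i\le2k}G_i^*\lesssim kLQ$. By Lemma 2.3(c), fewer than $2k$ indices have $p_i<\varepsilon$. Hence (6) gives $\sum_{i>2k}G_i^*\le2Q/\varepsilon^2$. Using Lemma 2.1, we conclude that

$$S_n^*\lesssim\frac{\|x\|^2}n+(k\log k)\,B(x).$$

Since $k\lesssim\log n$, Lemma 2.2 gives the result. □

**Corollary 3.1** *If the profile of a density $\delta\in L^2$ is comparable to a nonincreasing sequence, then $e_n/v_n\lesssim\log n\log\log n$.*

**Proof:** In this case $e_n\asymp S_n\asymp S_n^*$. □

The following variant has no logarithms.

**Lemma 3.1** *For every density $\delta\in L^2$, uniformly over finite nonempty sets $U$ of positive integers,*

$$v_n\gtrsim\min\Big\{\frac{2^{|U|}}n,\ \Big(\sum_{i\in U}G_i^{-1/2}\Big)^{-2}\Big\}.$$

**Proof:** By (1), $G_ip_i^2\le Q(x)$. If $x$ is concentrated and $\|x\|^2<2^{|U|}$, then Lemma 2.3(a) gives

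$$\tfrac14\le\sum_{i\in U}p_i\le Q(x)^{1/2}\sum_{i\in U}G_i^{-1/2}.$$

Now apply Lemmas 2.1 and 2.2. □

**Remark:** Suppose that $G_i\asymp4^{-si}$ with $0<s\le2$. Taking $U=\{1,\dots,k\}$ gives $v_n\asymp e_n\asymp S_n^*\asymp n^{-2s/(2s+1)}$. Thus the upper estimate for $\Phi_n$ in Theorem 3.1 is attained, and solving (WL) cannot improve the rate for these densities.

We turn to the hypothesis of Tapia and Trosset. For $s>0$, a density belongs to $H^s$ exactly when $\sum4^{sj}w_j<\infty$. This condition permits very irregular profiles. Nevertheless, $s=1$ is enough to rule out a lasting gain in order.

**Theorem 3.2** *If the density $\delta$ belongs to $H^1(\mathbb R)$, then $\liminf_{n\to\infty}e_n/v_n<\infty$.*

**Proof:** For $i\ge1$, let $M(i)=\lfloor\log_{16}(1/G_i)\rfloor$. Since $G_{i+1}\ge G_i/16$, we have $M(i+1)\le M(i)+1$. Since $\delta\in H^1$, the series $\sum4^iG_i$ converges, so $M(i)-i/2\to\infty$.

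Let $c_m$ be the number of indices with $M(i)=m$. Then $c_m\ge1$ for $m\ge M(1)$, while $\sum_{l=0}^m(c_l-2)\to-\infty$. In particular $c_m=O(m)$, and Abel summation gives

$$\sum_{m\ge0}(c_m-2)z^m\to-\infty\qquad\text{as }z\uparrow1. \tag{8}$$

For $m\ge0$, put $b_m=(c_m-2)_+$ and $h_m=\sum_{l\ge0}4^{-|l-m|}b_l$. If $1/2\le z<1$, then $z^{m-l}\le2^{|m-l|}$, so

$$\sum h_mz^m\le3\sum b_mz^m .$$

Suppose that $h_m\ge3$ for all large $m$ with $c_m=1$. Then $\sum_{m\ge0,\,c_m=1}z^m\le\sum b_mz^m+O(1)$. This contradicts (8), because $c_m-2=b_m-1_{\{c_m=1\}}$ for large $m$.

There are therefore infinitely many $m>\max(0,M(1))$ with $c_m=1$ and $h_m<3$. For these $m$,

$$\sum_{i\ge1}4^{-|M(i)-m|}\lesssim1 .$$

Let $k$ be the unique index with $M(k)=m$. Since $M$ rises by at most one at each step and tends to infinity, $M(i)<m$ for $i<k$ and $M(i)>m$ for $i>k$. Hence

$$\sum_{i=1}^kG_i^{-1/2}\lesssim4^m,\qquad\sum_{i>k}G_i\lesssim16^{-m}.$$

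At $n=2^k16^m$, Lemma 2.2 gives $e_n\lesssim16^{-m}$, and Lemma 3.1 gives $v_n\gtrsim16^{-m}$. □

## 4 Two Examples

Our first example shows that $H^1$ cannot be replaced in Theorem 3.2 by any Sobolev space of lower order.

**Proposition 4.1** *For every $0<s<1$ there are a density $\delta\in H^s$ and a number $c>0$ such that $e_n/v_n\ge n^c$ for all large $n$.*

**Proof:** Choose $2<b<2/s$ and $1<\rho<b-1$. Put $j_\nu=\lceil b\rho^\nu\rceil$ for $\nu\ge\nu_0$, where $\nu_0$ is large enough that these integers increase strictly. Let $w_0=1$ and $w_{j_\nu}=16^{-\rho^\nu}$, and let all other $w_j$ vanish. Take $\delta=\delta_w$. It belongs to $H^s$ because $sb<2$.

Define $A(i)=\rho^\nu+i-j_\nu$ on the block $j_\nu\le i<j_{\nu+1}$, and $A(i)=i$ before the first block. Since $j_\nu-\rho^\nu=(b-1)\rho^\nu+O(1)$, the sum defining $G_i$ is comparable to its last nonzero term. We may therefore compute the orders of $S_n$ and $S_n^*$ with $16^{-A(i)}$ in place of $G_i$.

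On block $\nu$, the function $A$ rises in unit steps from $\rho^\nu$ to $(1+b(\rho-1))\rho^\nu+O(1)$. These ranges have bounded overlap. Hence there is an $N$ such that every interval of length one contains $A(i)$ for at most $N$ indices.

Write $S_n=16^{-M}$, and let $k$ attain the minimum that defines it. Choose $\nu$ with $\rho^\nu\le M<\rho^{\nu+1}$. Every index with $A(i)\le M$ is at most $k$. In particular, $j_\nu\le k$, so block $\nu-1$ lies in $[1,k]$. That block starts below $M$, and its last value exceeds $M$ by at least

$$\big(1+b(\rho-1)-\rho^2\big)\rho^{\nu-1}-O(1)\ge\kappa M-O(1),\qquad\kappa=\frac{(\rho-1)(b-\rho-1)}{\rho^2}>0 .$$

Thus at most $k-\kappa M+O(1)$ indices have $A(i)\le M$.

Put $\kappa'=\kappa/(N+4)$. At most $k-4\kappa'M+O(1)$ indices have $A(i)\le(1+\kappa')M$. The sum of $16^{-A(i)}$ over the other indices is $\lesssim16^{-(1+\kappa')M}$. Since $2^k/n\le16^{-M}$, it follows that

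$$v_n\lesssim S_n^*\lesssim S_n^{1+\kappa'}\asymp e_n^{1+\kappa'} .$$

Finally, $G_i\lesssim4^{-si}$ gives $e_n\lesssim n^{-2s/(2s+1)}$. Any positive $c<2s\kappa'/(2s+1)$ will serve. □

Our second example shows that the factor $\log n\log\log n$ in Theorem 3.1 and Corollary 3.1 has the right order. For $s\ge1$, it satisfies the hypotheses of [9].

**Proposition 4.2** *For every $0<s<2$ there is a density $\delta\in H^s$ whose profile is comparable to a nonincreasing sequence and for which, along an infinite sequence of sample sizes,*

$$v_n\asymp\frac{e_n}{\log n\,\log\log n}\asymp\frac{S_n^*}{\log n\,\log\log n}.$$

**Proof:** Choose a positive integer $K$ with $2K>s(K+1)$. For $\nu\ge1$, put $J_\nu=2^{\nu^2}$ and

$$F_\nu=\{i:KJ_\nu<i\le(K+1)J_\nu\}.$$

Let $G_0=1$. Let $G_i=G_{i-1}$ if $i$ belongs to some $F_\nu$, and $G_i=G_{i-1}/16$ otherwise. This nonincreasing sequence is the profile of $w_0=1$, $w_i=G_i-G_{i-1}/16$.

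The value of $G$ on $F_\nu$ is $\gamma_\nu=16^{-(K-o(1))J_\nu}$. Hence $\sum4^{sj}w_j<\infty$, and $\delta=\delta_w$ belongs to $H^s$. At least $3J_\nu/4$ indices separate $F_{\nu-1}$ from $F_\nu$, so $\gamma_\nu\le8^{-J_\nu}\gamma_{\nu-1}$.

Fix a large $\nu$ and write

$$J=J_\nu,\qquad\gamma=\gamma_\nu,\qquad k=(K+1)J,\qquad m=\log_2J,\qquad n=\frac{2^k}{\gamma J^2}.$$

Then $n$ is an integer, $\log n\asymp J$ and $\log\log n\asymp m$. If $l\ge k-m$, then $2^l/n\ge\gamma J$. If $l<k-m$, then $\sum_{i>l}G_i\ge m\gamma$. Hence $S_n^*=S_n\ge m\gamma$.

Now take $U=\{1,\dots,k+m\}$. Divide $F_\nu$ into four equal parts, and let $D\cap U$ consist of one index chosen uniformly and independently from each part. Then

$$\frac Tn=\frac{2^kJ\,(4/J)^4}n=\frac{256\gamma}J .$$

We have $q_i=4/J$ on $F_\nu$ and $q_i=0$ on the rest of $U$. By (5),

$$r_1^2+\sum_{j\ge1}w_jr_j^2\lesssim\frac\gamma J+\sum_{i>k+m}G_i\lesssim\frac\gamma J+16^{-m}\gamma+\gamma\sum_{l>\nu}J_l8^{-J_l}\lesssim\frac\gamma J .$$

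Theorem 2.1 therefore gives $v_n\lesssim\gamma/J\le S_n^*/(Jm)$. Theorem 3.1 supplies the reverse inequality, and $e_n\asymp S_n$ by Lemma 2.2. □
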